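\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{microtype}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\Tpriv}{T_{\mathrm{priv}}}
\newcommand{\Tpub}{T_{\mathrm{pub}}}

\begin{document}

\title{The Price of Removing the Dither in Multiplayer Lipschitz Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parada, Zhao and Chang use a shared random dither to make $M$ bandit players, with hidden actions and independent rewards, agree on an unknown Lipschitz constant. We determine the cost of doing without it, allowing arbitrary signalling through rewards. At fixed accuracy and grid resolution, agreeing on the Lipschitz constant over a set $Z$ of joint actions takes $\widetilde\Theta(|Z|)$ rounds with a dither. Without one it takes $\widetilde\Theta(\ell(Z))$ rounds, where $\ell(Z)$ is the length of a minimum spanning tree of $Z$ under the square root of the Hamming distance. The ratio ranges from $1$ to $\sqrt M$. The lower bound uses Brouwer's theorem to build a fixed reward function through which the given protocol cannot signal. The same method gives a $2$-Lipschitz problem in which finding a good joint action takes $O(\log M)$ rounds with a dither and $\widetilde\Theta(\sqrt M)$ without. On the full grid with a fixed number of players the dither is unnecessary, and the optimal budget for failure probability $\rho$ grows as $\log(1/\rho)$ instead of $\rho^{-2}$.
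\end{abstract}

\section{Introduction}

In a cooperative multiplayer bandit, several agents each choose one part of a joint action and learn its value from noisy rewards. Transmitters that set their own power levels are a typical case. Channel quality depends on all the settings, each device measures it with its own noise, and none sees what the others chose. Three information structures are standard~\cite{cjj}: hidden actions with a common reward (Problem~A), visible actions with independent rewards (Problem~B), and hidden actions with independent rewards (Problem~C).

Parada, Zhao and Chang~\cite{pzc} consider continuous actions and an unknown Lipschitz constant $L$. Their algorithm \texttt{mECAB} estimates $L$ on a coarse grid and uses the estimate to choose a finer one, so all $M$ players need the same value. In Problem~C they obtain it by adding a shared random offset, the \emph{dither}, before rounding, and they note that fixed rounding boundaries fail on some instances. That remark concerns rules applied after a fixed exploration phase. Players can do much more than round: their actions move everybody's reward, so a function with a large Lipschitz constant is itself a channel. We ask how far the agreement step can be improved when every use of this channel is allowed.

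\textbf{Contributions.} We characterize the cost of agreement without shared randomness, up to logarithmic factors, for every set of explored grid points. It is the length of a minimum spanning tree of that set (Theorem~\ref{thm:tree}). For $K$ well-separated points this is about $K\sqrt M$, against about $K$ with a dither. We then show that the obstruction affects learning itself. There is a class with known Lipschitz constant on which a good joint action is found in $O(1)$ rounds in Problems~A and~B, in $O(\log M)$ rounds in Problem~C with a dither, and only after $\widetilde\Theta(\sqrt M)$ rounds without one (Theorem~\ref{thm:two}). Finally, for the full grid used in~\cite{pzc} and a fixed number of players, we find the optimal exploration budget up to a constant factor (Theorem~\ref{thm:grid}).

\subsection{Related Work}

Estimating $L$ before discretizing is due to Bubeck, Stoltz and Yu~\cite{bsy}. Randomly shifted rounding is a basic tool of replicable learning~\cite{ilps}, where topological arguments limit what can be done without a shared seed~\cite{dpvv,cmy}. The learners there do not interact. Signalling through rewards is well developed for collision models~\cite{bp,zmcs}, in which the effect of one player on another is known in advance. In those models a lack of shared randomness forces linear regret against an adaptive adversary~\cite{blps}, while Gan~\cite{gan} recently obtained square-root regret without it against an oblivious one. We know of no earlier separation between shared and private randomness for unrestricted protocols in the stochastic Problem~C.

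The closest lower bound in form is that of Bar-Joseph and Ben-Or~\cite{bjbo}: consensus among $M$ processors takes $\Omega(\sqrt{M/\log M})$ rounds if an adversary who sees all coin flips may crash a constant fraction of them. Our players never fail, and our environment is fixed before play. Consensus in noisy gossip, which corresponds to a known linear reward, takes only $O(\log M)$ rounds~\cite{clementi}.

Our protocol borrows the alternation of votes and coins from Ben-Or~\cite{benor}, and the use of many phases, only one of which must succeed, from~\cite{bgp}. Amplifying small fluctuations is familiar from gossip dynamics~\cite{clementi}; the new point is to do it through an unknown nonlinear function. Our use of a self-consistent forecast in the lower bound is in the spirit of deterministic calibration~\cite{kf}.

\section{Preliminaries}

There are $M\ge2$ labelled players with a common clock. Put $D=Md$. In round $t$ player $i$ picks $a_{t,i}\in[0,1]^d$, forming $a_t\in[0,1]^D$. The players then receive independent draws from a distribution on $[0,1]$ that depends only on $a_t$ and has mean $f(a_t)$. Each sees only its own action and its own draw. This is Problem~C. Write $f^\star=\max f$.

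\textbf{Assumption.} $f$ is twice continuously differentiable. We write $f\in\mathcal F_{L,N}$ if $\|\nabla f\|_1\le L$ and $|y^\top H_f\,y|\le N\|y\|_\infty^2$ everywhere, where $H_f$ is the Hessian.

A protocol gives each player an arbitrary randomized strategy. It is \emph{private} if the players' random seeds are independent, and \emph{public} if they may also share a seed. Throughout, $0<\gamma\le1/6$ is an accuracy and $0<\rho\le1/8$ a failure probability. The letter $C$ denotes absolute constants that may change between uses, and $C_0$ is a sufficiently large absolute constant.

\section{Main Results}

\subsection{Agreement on a Design}

Fix $m\ge2$ and let $\Gamma=\{(j-\frac12)/m:1\le j\le m\}$. A \emph{design} is a set $Z\subseteq\Gamma^D$ of $K\ge2$ bin centers. The full grid has $m^{Md}$ points, so a large team can afford only a small part of it. The Lipschitz constant seen on $Z$ is
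\[
L_Z(f)=\max_{z\ne z'\in Z}\frac{|f(z)-f(z')|}{\|z-z'\|_\infty}.
\]
It plays the role of the statistic $\overline L_m$ of~\cite{pzc}, with bin centers in place of bin averages.

A protocol \emph{agrees on $Z$} if, in every environment, with probability at least $1-\rho$ all players output the same number and it lies within $\gamma$ of $L_Z(f)$. The protocol may play anywhere in $[0,1]^D$. Let $\Tpriv(Z)$ and $\Tpub(Z)$ be the fewest rounds in which a private or a public protocol does so.

The dither gives the benchmark
\begin{equation}\label{eq:pub}
\Tpub(Z)\le C\,\frac{Km^2}{\gamma^2\rho^2}\ln\frac{MK}{\rho}.
\end{equation}
Indeed, by Hoeffding's inequality, this much uniform exploration puts every player's estimate $X_i$ within $\gamma\rho/16$ of $L_Z(f)$, except with probability $\rho/2$. Let $U$ be uniform on the multiples of $1/\lceil4/\rho\rceil$ in $[0,1)$, and output $\frac\gamma2\lfloor 2X_i/\gamma+U\rfloor$. The outputs differ only if $2L_Z(f)/\gamma+U$ is within $\rho/8$ of an integer, which has probability at most $\rho/2$.

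For private protocols the shape of $Z$ matters. Let $h(z,z')$ be the number of players whose actions differ in $z$ and $z'$, and define
\[
\ell(Z)=\min_{\text{spanning trees }\mathcal T\text{ of }Z}\ \sum_{\{z,z'\}\in\mathcal T}\sqrt{h(z,z')}.
\]
Thus $K-1\le\ell(Z)\le(K-1)\sqrt M$.

\subsection{The Main Algorithm}

Take two joint actions $a^0,a^1$ that differ in $h\ge1$ players, and let $\Delta=f(a^1)-f(a^0)$. One player may move the reward by only $\Delta/h$, so broadcasting a leader's coin is slow. We build a coin from the noise of all $h$ players instead.

Suppose player $i$ holds a real number $\xi_i$. A \emph{sweep} on $\xi$ has rounds $u=-n,\dots,n$, in which player $i$ plays $a_i^1$ if $u\le\xi_i$ and $a_i^0$ otherwise. The player replaces each reward $Y$ by a private Bernoulli$(Y)$ bit and adds up the bits. The expected sum is a discrete version of the Lov\'asz extension~\cite{lovasz}. Raising every $\xi_i$ by one raises it by exactly $\Delta$, as long as the $\xi_i$ stay inside the range of the sweep. This holds whatever $f$ does on mixtures of $a^0$ and $a^1$, so sweeps can amplify a common fluctuation without knowledge of $f$.

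The routine \texttt{Coin}$(\kappa,j)$ has a scale $\kappa\in(0,1]$, a depth $j$ and an integer parameter $\lambda$. Set
\[
\sigma=\lambda^2(\sqrt h+\kappa^{-2}),\qquad B=2\sqrt\lambda\,\sigma,\qquad n=\lceil6B\rceil.
\]
Each of the $M$ players starts from $\xi_i=\sigma G_i$, where $G_i$ always denotes a fresh private standard Gaussian. The following stage is repeated $j$ times: sweep on $\xi$ and on $-\xi$, obtaining sums $S_i^+$ and $S_i^-$, and update
\[
\xi_i\leftarrow(S_i^+-S_i^-)/\kappa+\sigma G_i .
\]
Player $i$ returns $1$ if $\xi_i>0$ and $0$ otherwise.

\begin{lemma}\label{lem:coin}
Let $\kappa\le|\Delta|\le2\kappa$ and $\lambda\ge C_0\ln(M/\kappa)$. There is $j\in\{1,\dots,\lambda\}$ such that, for each $c\in\{0,1\}$, \texttt{Coin}$(\kappa,j)$ returns $c$ to all players with probability at least $1/(40\lambda)$.
\end{lemma}

Algorithm~\ref{alg:cons} tries every scale and depth, and uses the coin to break ties between votes.

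\begin{lemma}\label{lem:cons}
Let $0<\epsilon\le1$ and $\lambda\ge C_0\ln(M/\epsilon)$. Then \texttt{Consensus} takes at most $C\lambda^8(\sqrt h+\epsilon^{-2})$ rounds, and with probability at least $1-e^{-\lambda/2}$:
\begin{enumerate}
\item[(a)] if the input bits are all equal, they are unchanged;
\item[(b)] if $|\Delta|\ge2\epsilon$, the output bits are all equal.
\end{enumerate}
\end{lemma}

The players do not know which pair in $Z$ has a large $|\Delta|$, and choosing one would be another agreement problem. Algorithm~\ref{alg:main} therefore runs through a fixed list of pairs. By (a), the useless pairs do no harm.

\begin{algorithm}[t]
\caption{\texttt{Consensus}$(a^0,a^1)$, for player $i$}
\label{alg:cons}
\KwIn{Bit $b_i$, parameters $\epsilon,\lambda$.}
Play $a^0_i$, then $a^1_i$, for $E=\lceil50\lambda/\epsilon^2\rceil$ rounds each, with mean rewards $\widehat f_i^0,\widehat f_i^1$. Set $c_i\leftarrow b_i$.\\
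\For{$\kappa\in\{\epsilon,2\epsilon,4\epsilon,\dots\}\cap(0,1]$ and $j=1,\dots,\lambda$, each pair $40\lambda^2$ times}{
\textbf{Vote:} play $a_i^{c_i}$ for $E$ rounds, with mean reward $y_i$.\\
Run \texttt{Coin}$(\kappa,j)$ and store its result in $c_i$.\\
\textbf{Lock:} if $|y_i-\widehat f_i^c|\le\epsilon/5$ for some $c\in\{0,1\}$, set $c_i$ to the least such $c$.
}
If $|\widehat f_i^1-\widehat f_i^0|\ge3\epsilon/2$, set $b_i\leftarrow c_i$.
\end{algorithm}

\begin{algorithm}[t]
\caption{\texttt{TreeAgree}, for player $i$}
\label{alg:main}
\KwIn{Design $Z$, accuracy $\gamma$, failure probability $\rho$.}
\textbf{Initialize:} $J=\lceil\log_2K\rceil$, $\epsilon=\gamma/(16mJ)$, $\lambda=\lceil C_0\ln(MK/(\epsilon\rho))\rceil$. Fix a common order $z_0,\dots,z_{K-1}$ of $Z$ with $\sum_j\sqrt{h(z_{j-1},z_j)}\le2\ell(Z)$.\\
\textbf{Exploration:} play each point of $Z$ for $\lceil50\lambda/\epsilon^2\rceil$ rounds, with mean rewards $\widehat f_i(z)$. Set $x_i=2L_Z(\widehat f_i)/\gamma$ and $b_i=\lfloor x_i\rfloor\bmod2$.\\
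\textbf{Agreement:}\\
\For{$0\le q<J$ and $j\ge0$ with $(j+1)2^q<K$}{
Update $b_i$ by \texttt{Consensus}$(z_{j2^q},z_{(j+1)2^q})$.
}
Output $\gamma p_i/2$, where $p_i$ is the integer of parity $b_i$ with $x_i\in[p_i-\frac12,p_i+\frac32)$.
\end{algorithm}

\section{General Designs: A Spanning-Tree Lower Bound}

To defeat every private protocol we must shut the reward channel while keeping $f$ far from constant. Suppose the mean rewards followed a sequence $v$ fixed in advance. The players would then be independent, and each round would sample a product distribution. Such distributions are concentrated: with $\widetilde O(1)$ as the reach of one round, it takes about $\sqrt h$ of them to bridge two joint actions that differ in $h$ players.

With far fewer than $\ell(Z)$ rounds, some part of $Z$ stays cut off from the rest. We can give that part a different reward while keeping $f$ almost constant under each round's distribution. This defines a new sequence of means, to which the protocol would react differently. Brouwer's theorem resolves the circularity, and also sets the size of the jump so that the players are undecided.

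\begin{theorem}\label{thm:tree}
For every design $Z$, with $\ell=\ell(Z)$,
\[
\Tpriv(Z)\ge\frac{\ell}{12\sqrt{\ln(24M\ell^2)}},\qquad \Tpub(Z)\ge\frac K2 .
\]
These bounds hold even for failure probability $1/4$, Bernoulli rewards and $f\in\mathcal F_{CmD,\,C(mD)^2}$. Conversely, \texttt{TreeAgree} is private and gives
\[
\Tpriv(Z)\le C\Bigl(\ell+\frac{Km^2}{\gamma^2}\Bigr)\ln^{10}\frac{MKm}{\gamma\rho}.
\]
\end{theorem}

For fixed $m,\gamma,\rho$ we obtain $\Tpub=\widetilde\Theta(K)$ and $\Tpriv=\widetilde\Theta(\ell(Z))$, where the tilde hides powers of $\ln(MK)$. For example, let $Z$ consist of polynomially many random grid points. With high probability any two differ in at least $M/4$ players, and removing the dither multiplies the cost by $\widetilde\Theta(\sqrt M)$. The factor is paid on every point of the design, although a single good pair would be enough for consensus.

The theorem also fixes how much shared randomness is needed. If the shared seed takes at most $1/(4\rho)$ values, conditioning on its likeliest value gives a private protocol with failure probability at most $1/4$, so the lower bound applies. On the other hand, \eqref{eq:pub} uses $\lceil4/\rho\rceil$ values. The threshold is thus $\log_2(1/\rho)+O(1)$ bits.

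\section{Two Candidates: Known Lipschitz Constant}

The functions behind Theorem~\ref{thm:tree} may be steep, and agreement was imposed as a requirement. Neither feature is essential. Let $\bar a$ be the average of the $D$ coordinates of $a$. Let $\mathcal G_N$ consist of the functions in $\mathcal F_{2,N}$ that depend only on $\bar a$ and are maximized at $\zero$ or at $\one$. We ask only that the last joint action be good.

\begin{theorem}\label{thm:two}
There is an absolute $c_0>0$ with the following property. If
\[
1\le T\le c_0\min\bigl\{N,\sqrt{M/\ln M}\bigr\},
\]
then for every private protocol there is $f\in\mathcal G_N$, with Bernoulli rewards, such that
\[
P\bigl(f(a_T)\le f^\star-\tfrac15\bigr)\ge1-\tfrac1M .
\]
Conversely, a private protocol with $T\le C(\sqrt M+\gamma^{-2})\ln^8\frac{M}{\gamma\rho}$ has $P(f(a_T)\ge f^\star-\gamma)\ge1-\rho$ on every $\mathcal G_N$.
\end{theorem}

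In Problem~A the players can compare $\zero$ with $\one$ in $O(\gamma^{-2}\ln(1/\rho))$ rounds. In Problem~B they can do the same and follow player~1. In Problem~C with a dither, each estimates $f(\one)-f(\zero)$ to within $\gamma\rho/4$ and compares it with a shared uniform threshold in $[-\gamma/2,\gamma/2]$. This takes $O((\gamma\rho)^{-2}\ln(M/\rho))$ rounds. For $N\ge\sqrt M$ and fixed $\gamma,\rho$, the dither therefore reduces the sample complexity from $\widetilde\Theta(\sqrt M)$ to $O(\log M)$.

\section{The Full Grid: Optimal Exploration Budget}

The full grid lies at the other extreme. It is connected by moves of a single player, so $\ell(Z)=K-1$. Along such a move one vote suffices and no coin is needed.

\begin{theorem}\label{thm:grid}
Let $Z=\Gamma^D$, so that $K=m^D$. Then
\begin{multline*}
\frac{Km^2}{36M\gamma^2}\ln\frac1{4\rho}\le\Tpub(Z)\\
\le\Tpriv(Z)\le CD^3\,\frac{Km^2}{\gamma^2}\ln\frac K\rho .
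\end{multline*}
Moreover, if $f\in\mathcal F_{L,N}$ and $L=\max\|\nabla f\|_1$, then $L-3N/m\le L_Z(f)\le L$.
\end{theorem}

For fixed $M,d,\gamma$ and $\rho\le1/m$, the optimal budget is $\Theta(m^2\ln(1/\rho))$ rounds per bin, with or without a dither. Lemma~6 of~\cite{pzc} needs order $m^2\rho^{-2}\ln A$, where $A=4M(2m)^D$. At horizon $T\ge m$, their Theorem~7 spends $m^2T^{2/(D+2)}\ln A$ rounds per bin to bound the regret from disagreement by $17T^{(D+1)/(D+2)}$. Taking $\rho=1/T$ above bounds it by $1$ with $O(m^2\ln T)$ rounds per bin.

\section{Conclusion}

Signalling through rewards can replace the dither at a cost equal, up to logarithmic factors, to the spanning-tree length of the design, and no protocol does better. The cost is negligible on a full grid and is a factor of about $\sqrt M$ on sparse random designs.

Our lower bounds concern agreement and the final action. They do not bound the cumulative regret of algorithms that never commit. We have not optimized the logarithms in Theorem~\ref{thm:tree}, which matter when $K$ is exponential in $M$. We also leave open whether the dependence on $N$ in Theorem~\ref{thm:two} is tight for $N\ll\sqrt M$.

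\appendix

\subsection{Proof of Lemma~\ref{lem:coin}}

Write $\Hel^2(p,q)=\int(\sqrt p-\sqrt q)^2$. The distance $\Hel$ dominates total variation and does not increase when independent noise is added. Its square is subadditive over products. We first need a moment comparison, proved by the chi-square method used for example in~\cite{cl}.

\begin{lemma}\label{lem:sym}
Let $W_1,\dots,W_k$ be i.i.d.\ in $\{-1,0,1\}$ with mean $\Delta$. Let $s\ge\sqrt{2k}$ and $X=s^{-1}\sum_l(W_l-\Delta)$, and let $G$ be an independent standard Gaussian. Then $\Hel(X+G,-X+G)\le C|\Delta|/s$.
\end{lemma}

\begin{IEEEproof}
Let $\varphi$ be the density of $G$. The two densities are $p_\pm(x)=\varphi(x)\Ex e^{\pm xX-X^2/2}$. Since $\Ex X=0$ and $\Ex X^2\le\frac12$, Jensen's inequality gives $p_-\ge\varphi/2$. With $X'$ an independent copy of $X$,
\begin{align*}
\tfrac12\Hel^2&\le\int\frac{(p_+-p_-)^2}{\varphi}=2\,\Ex\bigl[e^{XX'}-e^{-XX'}\bigr]\\
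&=4\sum_{j\text{ odd}}\frac{(\Ex X^j)^2}{j!}=\Ex\bigl|\Phi(\zeta)-\Phi(-\zeta)\bigr|^2 .
\end{align*}
Here $\Phi(w)=\Ex e^{wX}$, and $\zeta$ has density $e^{-|\zeta|^2}/\pi$ on $\mathbb C$, so its powers are orthogonal and $\Ex|\zeta|^{2j}=j!$.

Let $\chi(w)=\Ex e^{w(W_1-\Delta)}$. Hoeffding's lemma gives $|\chi(w)|\le e^{|w|^2/2}$. For odd $j$ we have $\Ex W_1^j=\Delta$, hence $|\Ex(W_1-\Delta)^j|\le j2^j|\Delta|$, and this moment vanishes for $j=1$. Summing the series gives
\[
|\chi(w)-\chi(-w)|\le8|\Delta||w|^3e^{2|w|}.
\]
As $\Phi(\zeta)=\chi(\zeta/s)^k$ and $k/s^2\le\frac12$,
\[
|\Phi(\zeta)-\Phi(-\zeta)|\le\frac{4|\Delta|}{s}\,|\zeta|^3e^{2|\zeta|+|\zeta|^2/4}.
\]
The square of the right side has expectation at most $C\Delta^2/s^2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:coin}]
Put $\delta=1/(10\lambda)$. For large $C_0$,
\begin{equation}\label{eq:par}
\kappa^2\sigma^2\ge\lambda^2\sigma\ge2n,\quad 2Me^{-\lambda}\le\delta,\quad 2^\lambda>4B.
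\end{equation}
Let $\xi^j$ be the state after $j$ stages. Given $\xi^{j-1}$, the actions of stage $j$ are determined, so the coordinates of $\xi^j$ are i.i.d. Call their conditional mean $\Theta_j$, and set $\Theta_0=0$. Each $\xi^j_i-\Theta_j$ is conditionally sub-Gaussian with variance proxy at most $(n+\frac12)/\kappa^2+\sigma^2\le2\sigma^2$. Hence, conditionally on the past,
\begin{equation}\label{eq:spread}
P\bigl(\max\nolimits_i|\xi_i^j-\Theta_j|\ge B\bigr)\le2Me^{-\lambda}\le\delta .
\end{equation}

Negating the state exchanges the two sweeps. By induction, $\xi^j$ and $\Theta_j$ therefore have symmetric laws. If $P(|\Theta_j|>B)\ge\delta$ for some $1\le j\le\lambda$, then by~\eqref{eq:spread} each sign is unanimous with probability at least $\delta(1-\delta)/2\ge1/(40\lambda)$, as required.

Suppose there is no such $j$. Keep only the coordinates of the $h$ players with $a_i^0\ne a_i^1$. They form a Markov chain on $\mathbb R^h$, with kernel $\Pi$ and law $\pi_j$ at stage $j$. By~\eqref{eq:spread},
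\begin{equation}\label{eq:box}
\pi_j\bigl([-2B,2B]^h\bigr)\ge1-2\delta,\qquad 0\le j\le\lambda .
\end{equation}
Let $V_j(k)=\TV(\pi_j,\pi_j+k\one)$, where $+$ translates a law. This is even in $k$, and $V_0(1)\le\sqrt h/\sigma\le\lambda^{-2}$. We show that each stage doubles the shift under which the law is nearly invariant.

Fix $\xi\in[-2B,2B]^h$ and an integer $1\le k\le4B$. Since $n\ge6B$, the sweep on $\xi+k\one$ plays the same joint actions as the sweep on $\xi$, except that $k$ plays of $a^0$ become plays of $a^1$. For the negated sweeps, $k$ plays of $a^1$ become plays of $a^0$. So $S_i^+-S_i^-$ has the law of $S-W$ from state $\xi$, and that of $S+W$ from state $\xi+k\one$. Here $S$ collects the common plays, and $W$ is an independent sum of $k$ i.i.d.\ differences of a Bernoulli$(f(a^1))$ bit and a Bernoulli$(f(a^0))$ bit.

Let $k'$ be an integer nearest to $2k\Delta/\kappa$, so that $|k'|\ge2k$. Let $X=(W-k\Delta)/(\kappa\sigma)$. A coordinate of $\Pi(\xi+k\one)$ and a coordinate of $\Pi(\xi)+k'\one$ have the laws of
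\[
\frac{S+k\Delta}{\kappa}+\sigma(X+G),\qquad
\frac{S+k\Delta}{\kappa}+\sigma(-X+G)+\eta,
\]
for a constant $|\eta|\le\frac12$. By~\eqref{eq:par}, Lemma~\ref{lem:sym} applies with $s=\kappa\sigma$. Together with $\Hel(G,G+x)\le|x|/2$ and $|\Delta|\le2\kappa$, it bounds their Hellinger distance by $C/\sigma$. Taking the product over $h$ players,
\[
\TV\bigl(\Pi(\xi+k\one),\,\Pi(\xi)+k'\one\bigr)\le C\sqrt h/\sigma\le C\lambda^{-2}.
\]
Now compare $\pi_j\Pi$ with $(\pi_j+k\one)\Pi$, and the latter with $\pi_j\Pi+k'\one$. Using~\eqref{eq:box},
\[
V_{j+1}(|k'|)\le V_j(k)+2\delta+C\lambda^{-2}.
\]

Start from $k=1$ and iterate until the shift first exceeds $4B$. By~\eqref{eq:par} this happens at some stage $j\le\lambda$. At that stage $V_j(k)\le\frac15+C/\lambda<\frac12$. But the cube in~\eqref{eq:box} is disjoint from its translate by $k\one$, so $V_j(k)\ge1-4\delta>\frac12$, a contradiction.
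\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:cons}}

\begin{IEEEproof}
There are at most $\lambda$ scales, hence at most $40\lambda^4$ iterations. Each lasts at most $E+\lambda(4n+2)\le C\lambda^4(\sqrt h+\epsilon^{-2})$ rounds. The schedule is deterministic, so the players stay synchronized.

Each empirical mean comes from $E$ plays of a joint action that is determined before those plays. By Hoeffding's inequality, all these means are within $\epsilon/10$ of the truth, except with probability $2M(40\lambda^4+2)e^{-\lambda}$. Call this event $\Omega$.

If $|\Delta|<\epsilon$, then on $\Omega$ nobody passes the final test and the bits are unchanged. Now let $|\Delta|\ge\epsilon$. In a given iteration let $y$ be the true mean of the vote, and let $c^\star$ minimize $|y-f(a^c)|$, with ties broken toward $0$. On $\Omega$, any $c$ that passes a player's lock test satisfies $|y-f(a^c)|\le2\epsilon/5<|\Delta|/2$, so $c=c^\star$. If all players voted $c$, then all lock on $c$. Thus unanimity, once present, is preserved with its value. This proves (a).

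For (b), one of the scales satisfies $\kappa\le|\Delta|\le2\kappa$. Take the depth given by Lemma~\ref{lem:coin}. In each of the $40\lambda^2$ corresponding iterations, $c^\star$ is determined before the coin starts, and the coin is independent of the past. So, except with probability $(1-\frac1{40\lambda})^{40\lambda^2}\le e^{-\lambda}$, one of these coins returns $c^\star$ to everybody. On $\Omega$ the $c_i$ are equal from then on, and when $|\Delta|\ge2\epsilon$ every player passes the final test. The two failure probabilities sum to at most $e^{-\lambda/2}$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:tree}}

Both this proof and the next use the following device. Fix a private protocol with $T$ rounds. For $v\in[0,1]^T$, let $Q_v$ be the law of the \emph{decoupled run}, in which the rewards of round $t$ are independent Bernoulli$(v_t)$ bits whatever is played. Under $Q_v$ the players' histories are independent, and the probability of any event is a polynomial in $v$.

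Let $P_f$ be the law of the true run with Bernoulli rewards. Generate both runs from the same seeds, and produce each reward by thresholding the same uniform variable. The runs coincide until one of these variables falls between $v_t$ and $f(a_t)$. Hence
\begin{equation}\label{eq:couple}
\TV(P_f,Q_v)\le\sum_{t=1}^T\Ex_{Q_v}\min\{1,M|f(a_t)-v_t|\}.
\end{equation}
We write $[x]_a^b$ for $x$ clipped to $[a,b]$.

\begin{IEEEproof}[Lower bounds]
Consider a protocol with $T$ rounds and failure probability at most $1/4$.

\emph{Step 1: smooth instances.} Fix a smooth $\beta:\mathbb R\to[0,1]$ supported in $(-\frac12,\frac12)$ with $\beta(0)=1$. Put $\psi_g(s)=\beta(m(s-g))$ for $g\in\Gamma$, and $\psi_\bot=1-\sum_{g\in\Gamma}\psi_g$. Let $\Sigma=\Gamma\cup\{\bot\}$. Give a joint action $a$ a random \emph{label} $y\in\Sigma^D$, by independently labelling each coordinate of value $s$ with $g$ with probability $\psi_g(s)$. For $F:\Sigma^D\to[0,1]$ define
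\[
f_F(a)=\Ex[F(y)\mid a].
\]
Then $f_F=F$ on $\Gamma^D$. The first and second partial derivatives of $f_F$ are bounded by $Cm$ and $Cm^2$, so $f_F\in\mathcal F_{CmD,\,C(mD)^2}$.

\emph{Step 2: $K\le2T$.} When $f\equiv0$, the open bin around some $z\in Z$ is entered with probability at most $T/K$. Let $F$ be the indicator of $z$. Then $f_F$ vanishes outside this bin and $L_Z(f_F)\ge1$. Player~1 outputs less than $\frac12$ with probability at least $\frac34$ under $f\equiv0$, and at most $\frac14$ under $f_F$. The two runs coincide until the bin is entered, so $T/K\ge\frac12$. This step also applies to public protocols.

From now on the protocol is private. Put $r=\sqrt{\ln(24MT^2)}$ and suppose, for a contradiction, that $\ell>12rT$.

\emph{Step 3: the rounds do not connect $Z$.} Let $I$ be the disjoint union of $Z$ and $\{1,\dots,T\}$, so $|I|\le3T$. Given $v$, let $\nu_t$ be the law of the label of $a_t$ under $Q_v$. For $z\in Z$ let $\nu_z$ be the point mass at $z$. Each $\nu_\alpha$, $\alpha\in I$, is a product over players of laws $\nu_\alpha^i$ on $\Sigma^d$. Define
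\[
d_v(\alpha,\alpha')^2=\frac12\sum_{i=1}^M\Bigl\|\sqrt{\nu^i_\alpha}-\sqrt{\nu^i_{\alpha'}}\Bigr\|_2^2 .
\]
This pseudometric is continuous in $v$ and equals $\sqrt h$ on $Z$. The product structure and $1-x\le e^{-x}$ give
\begin{align}
\nu_\alpha\{y:\nu_{\alpha'}(y)\ge\nu_\alpha(y)\}
&\le\sum_y\sqrt{\nu_\alpha(y)\nu_{\alpha'}(y)}\notag\\
&\le e^{-d_v(\alpha,\alpha')^2}.\label{eq:overlap}
\end{align}

Fix $z_0\in Z$. Let $u_v(\alpha)$ be the minimum, over simple paths in $I$ from $z_0$ to $\alpha$, of the longest $d_v$-step, with $u_v(z_0)=0$. Set
\[
w_v(\alpha)=\bigl[u_v(\alpha)/r-1\bigr]_0^1 .
\]
This is continuous in $v$, and $w_v(z_0)=0$. If $d_v(\alpha,\alpha')\le r$, then $\max\{u_v(\alpha),r\}=\max\{u_v(\alpha'),r\}$. Therefore
\begin{equation}\label{eq:flat}
d_v(\alpha,\alpha')\le r\ \Longrightarrow\ w_v(\alpha)=w_v(\alpha').
\end{equation}

For every $v$, some $z\in Z$ has $w_v(z)=1$. Otherwise all of $Z$ is joined to $z_0$ by steps of length at most $2r$. Then a tree on a subset of $I$ contains $Z$ and has length at most $2r|I|\le6rT$. Walking around this tree, and skipping repeated vertices and those outside $Z$, gives a path through $Z$ of length at most $12rT<\ell$. This is impossible.

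\emph{Step 4: a fixed point.} Let $q(v)$ be the $Q_v$-probability that player~1 outputs at least $\frac12$. The map
\[
(\theta,v)\mapsto\Bigl(\bigl[\theta+\tfrac12-q(v)\bigr]_0^1,\ \bigl(\theta w_v(t)\bigr)_{t\le T}\Bigr)
\]
is continuous from $[0,1]^{T+1}$ to itself. By Brouwer's theorem it has a fixed point, which we now call $(\theta,v)$. Thus $v_t=\theta w_v(t)$ for every $t$. Also $\theta=0$ if $q(v)>\frac12$, and $\theta=1$ if $q(v)<\frac12$.

\emph{Step 5: realizing the fixed point.} For each label $y$ choose $\alpha(y)\in I$ maximizing $\nu_\alpha(y)$. For $z\in Z$ we may and do choose $\alpha(z)=z$. Put $F(y)=\theta w_v(\alpha(y))$ and $f=f_F$.

If $F(y)\ne v_t$, then $d_v(t,\alpha(y))>r$ by~\eqref{eq:flat}, while $\nu_{\alpha(y)}(y)\ge\nu_t(y)$. By~\eqref{eq:overlap} and a union bound over $I$,
\[
\Ex_{Q_v}|f(a_t)-v_t|\le\nu_t(F\ne v_t)\le3Te^{-r^2}.
\]
Now~\eqref{eq:couple} gives $\TV(P_f,Q_v)\le3MT^2e^{-r^2}=\frac18$.

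Under $Q_v$, the outputs fail for this $f$ with probability at least $\frac12$:
\begin{itemize}
\item If $q(v)>\frac12$, then $f\equiv0$, and any output of at least $\frac12$ is wrong.
\item If $q(v)<\frac12$, then $f$ takes both values $0$ and $1$ on $Z$. So $L_Z(f)\ge1$, and any output below $\frac12$ is wrong.
\item If $q(v)=\frac12$, then by independence, with probability $\frac12$ exactly one of players~1 and~2 outputs at least $\frac12$.
\end{itemize}
Under $P_f$ the failure probability is therefore at least $\frac38$, a contradiction. Hence $\ell\le12T\sqrt{\ln(24MT^2)}$. This gives the stated bound when $T\le\ell$, and the bound is trivial when $T>\ell$.
\end{IEEEproof}

\begin{IEEEproof}[Upper bound]
Since $\sqrt h$ is a metric, walking around a minimum spanning tree gives the order required in Algorithm~\ref{alg:main}. The algorithm lists fewer than $2K$ pairs. For each $q$, their total $\sqrt h$-length is at most $2\ell$ by the triangle inequality. By Lemma~\ref{lem:cons} the number of rounds is at most $C\lambda^8(J\ell+K\epsilon^{-2})$. As $J\le\lambda\le C\ln\frac{MKm}{\gamma\rho}$, this is within the stated bound.

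Except with probability $2MKe^{-\lambda}+2Ke^{-\lambda/2}\le\rho$, all exploration means are accurate to $\epsilon/10$ and every call satisfies (a) and (b). Assume this, and let $x=2L_Z(f)/\gamma$. Distinct grid points are at least $1/m$ apart, so $|x_i-x|\le2m\epsilon/(5\gamma)\le\frac18$. Thus $|p_i-x|<2$, and every output is within $\gamma$ of $L_Z(f)$.

If the integers $\lfloor x_i\rfloor$ are all equal, then by (a) every $p_i$ equals this integer. Otherwise some integer $p\ge1$ lies between two of the $x_i$, so $|x-p|\le\frac18$ and $L_Z(f)>\gamma/4$. Two values of $f$ on $Z$ then differ by more than $\gamma/(4m)=4J\epsilon$. The binary expansion of $j$ joins $z_j$ to $z_0$ by at most $J$ listed pairs. Hence some listed pair has $|\Delta|\ge2\epsilon$.

By (b) the bits are equal after that call, and by (a) they stay equal. All the $x_i$ lie within $\frac14$ of $p$, whereas the intervals defining $p_i$ end at half-integers. So the $p_i$ coincide.
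\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:two}}

\begin{IEEEproof}
Let $r=1/(48T)$ and $\mu_t(v)=\Ex_{Q_v}\bar a_t$. Take the indicator of
\[
\{s\in\mathbb R:|s-\mu_t(v)|>2r\text{ for all }t\le T\}
\]
and convolve it with a fixed smooth probability density rescaled to be supported on $[-r,r]$. The result $\omega_v$ takes values in $[0,1]$, vanishes within distance $r$ of each $\mu_t(v)$, and satisfies $|\omega_v'|\le C/r$. It equals $1$ outside a set of measure $6rT=\frac18$. Define
\[
\tau_v(s)=\frac{\int_0^s\omega_v}{\int_0^1\omega_v},\qquad s\in[0,1].
\]
This map is jointly continuous in $(v,s)$, fixes $0$ and $1$, and is constant within distance $r$ of each $\mu_t(v)$. It has $0\le\tau_v'\le\frac87$ and $|\tau_v''|\le CT$. Also $\tau_v(s)\ge s-\frac18$ and $1-\tau_v(s)\ge1-s-\frac18$, so $|\tau_v(s)-s|\le\frac18$.

For $|\theta|\le\frac12$ let $\phi_\theta(s)=\frac14+(s-\frac12)^2+\theta(s-\frac12)$, which maps $[0,1]$ into itself. Brouwer's theorem gives $(\theta,v)$ with
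\[
\theta=\bigl[\theta+\tfrac12-\mu_T(v)\bigr]_{-1/2}^{1/2},\qquad v_t=\phi_\theta\bigl(\tau_v(\mu_t(v))\bigr)
\]
for all $t$. Set $f(a)=\phi_\theta(\tau_v(\bar a))$. The first two derivatives of $\phi_\theta\circ\tau_v$ are bounded by $\frac32\cdot\frac87<2$ and by $CT\le N$, for small $c_0$. Since $\phi_\theta$ is convex, $f$ is maximized at $\zero$ or $\one$. So $f\in\mathcal G_N$, and $f^\star=\frac12+\frac12|\theta|$.

With $y=\tau_v(\mu_T)-\frac12$ we have
\[
f^\star-v_T=\tfrac14+\tfrac12|\theta|-y^2-\theta y .
\]
If $\mu_T=\frac12$, then $|y|\le\frac18$ and this is at least $\frac{15}{64}$. If $\mu_T<\frac12$, then $\theta=\frac12$ and $-\frac12\le y\le\frac18$, so it is at least $\frac{27}{64}$. The case $\mu_T>\frac12$ is symmetric. In every case $v_T\le f^\star-\frac15$.

Under $Q_v$, $\bar a_t$ is an average of $M$ independent variables in $[0,1]$. For $c_0\le1/48$, Hoeffding's inequality shows that $|\bar a_t-\mu_t|\le r$ for all $t$, except with probability $2Te^{-2Mr^2}\le2T/M^2\le1/M$. On this event $f(a_t)=v_t$ for all $t$. The true run then coincides with the decoupled one under the coupling behind~\eqref{eq:couple}, and $f(a_T)=v_T$. This proves the lower bound.

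For the upper bound put $\epsilon=\gamma/4$ and $\lambda=\lceil C_0\ln(M/(\epsilon\rho))\rceil$. In $2\lceil50\lambda/\epsilon^2\rceil$ rounds each player estimates $\Delta=f(\one)-f(\zero)$. It sets $b_i=1$ if its estimate is at least $3\epsilon$, and $b_i=0$ otherwise. The players run \texttt{Consensus}$(\zero,\one)$, and each plays its part of the corner named by its bit.

With probability at least $1-\rho$, all estimates are accurate to $\epsilon/5$ and (a) and (b) hold. If $\Delta<2\epsilon$ the players then play $\zero$, and if $\Delta>4\epsilon$ they play $\one$. Otherwise they play a common corner, and both corners are $\gamma$-optimal.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:grid}}

\begin{IEEEproof}
For the upper bound, run Algorithm~\ref{alg:main} with $\epsilon=\gamma/(8mD)$ and $\lambda=\lceil\ln(2M(1+3D)K/\rho)\rceil$. As the list of pairs, use the at most $DK$ pairs of neighbors along a coordinate axis. In \texttt{Consensus}, replace the loop by one vote and one lock. This takes at most $(1+3D)K\lceil50\lambda/\epsilon^2\rceil$ rounds, which is within the stated bound because $K\ge2^D$. With probability at least $1-\rho$ all empirical means are accurate to $\epsilon/10$.

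A listed pair differs in one player, so the vote plays $a^b$, where $b$ is that player's bit. If $|\Delta|\ge\epsilon$ everybody locks on $b$, and if $|\Delta|<\epsilon$ nobody passes the final test. So (a) and (b) hold. Any $z,z'$ are joined by at most $mD\|z-z'\|_\infty$ listed pairs. Hence $L_Z(f)>\gamma/4$ again yields a pair with $|\Delta|\ge2\epsilon$, and the rest of the proof for Theorem~\ref{thm:tree} is unchanged.

For the lower bound use Bernoulli rewards. Under $f\equiv\frac12$, the open bin around some $z$ is played at most $T/K$ times in expectation. Let $F$ be the indicator of $z$ and $f'=\frac12+\frac{3\gamma}{m}f_F$, so that $L_Z(f')=3\gamma$. For $0\le x\le\frac14$, the relative entropy of Bernoulli$(\frac12)$ with respect to Bernoulli$(\frac12+x)$ is at most $4x^2$. By the chain rule, the two runs, including any shared seed, have relative entropy at most $\Lambda=36MT\gamma^2/(Km^2)$. No output is correct for both functions. The Bretagnolle--Huber inequality~\cite[Thm.~14.2]{ls} states that $P(\mathcal E)+P'(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $\mathcal E$. It gives $2\rho\ge\frac12e^{-\Lambda}$, which is the claimed bound.

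Finally, $L_Z(f)\le L$ by the mean value theorem. Let $x^\star$ maximize $\|\nabla f\|_1$, and let $s\in\{-1,1\}^D$ hold the signs of $\nabla f(x^\star)$. There are grid points $z$ and $z+s/m$ within distance $3/(2m)$ of $x^\star$. Polarization gives $|s^\top H_f\,y|\le2N\|y\|_\infty$. So $s^\top\nabla f\ge L-3N/m$ on the segment between the two points, and integrating along it gives $L_Z(f)\ge L-3N/m$.
\end{IEEEproof}

\end{document}
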